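# Lower Bounds for Near Neighbor Search under Edit Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hamming space, a constant-factor approximate near neighbor can be found with polynomial space and a single memory probe. Nothing comparable is known for edit distance. Lower bounds for embeddings and sketches do not explain this, because a data structure may adapt to its database.

We prove super-constant approximation lower bounds for databases of $n$ binary strings of length $d$. We first consider randomized, data-dependent *search trees*, in which a query may explore many branches, but each decision uses only the data stored along the current path. For every constant approximation factor, a tree of polynomial size with $n^{o(1)}$ bits per path needs query time $n^{1-o(1)}$, already for $d=\lceil\log^2 n\rceil$. For $\log^2 n\le d\le 2^{\sqrt{\log n}}$, a tree of polynomial size whose query time and bits per path are $\mathrm{poly}(d)$ has approximation factor $\Omega(\log\log d)$.

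In the general cell-probe model, with $\log^2 n\le d\le n$ and cells of at most $n^{1/3}$ bits, polynomial space and $O(1)$ probes also force approximation $\Omega(\log\log d)$.

Finally, under the Strong Exponential Time Hypothesis, no data structure with polynomial preprocessing time and strongly sublinear query time achieves approximation $3-\varepsilon$.

## 1. Introduction

The *edit distance* $\mathrm{ED}(x,y)$ is the least number of insertions, deletions and substitutions that turn a string $x$ into a string $y$. We study the *$k$ vs. $ck$ near neighbor problem* for this distance. A database $x_1,\dots,x_n\in\{0,1\}^d$ and a radius $k$ are preprocessed. Given a query $y$ within distance $k$ of some database string, one must return an index $i$ with $\mathrm{ED}(x_i,y)\le ck$.

For Hamming distance and any fixed $c>1$, polynomial space and one probe suffice [15, 19]. Bar-Yossef, Jayram, Krauthgamer and Kumar [9] pointed out that edit distance had neither good sketches nor good near neighbor algorithms. They also noted that their lower bound method, a padded reduction from Hamming distance, could not show edit distance to be the harder of the two.

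Such separations are now known for sketches and embeddings [3, 4, 17, 18, 21]. They do not carry over to near neighbor search. For example, the nearly logarithmic lower bound for constant-size sketches holds even for the Ulam metric [4], which nevertheless admits near neighbor search with a doubly logarithmic factor [2]. Thus a constant-factor scheme for edit distance remained possible. We show that two standard ways of building one cannot work.

### 1.1. Unconditional lower bounds

Most near neighbor structures with worst-case guarantees are trees. Locality-sensitive hashing [15], Indyk's structure for $\ell_\infty$ [13], and recursive data-dependent partitions [6, 7] can all be cast in this form. Our model, defined in Section 1.4, has three parameters: the number of nodes $S$, the number of bits $b$ along one path, and the query cost $T$. Computation and shared randomness are free.

**Results.** Each of the following holds for a suitable radius $k$ and all large $n$.

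1. For all constants $c,\sigma,\delta$ and every $d\ge\log^2 n$, a search tree with $n^\sigma$ nodes has $Tb\ge n^{1-\delta}$ (Theorem 3.5).
2. There is an absolute constant $C$ such that, if $\log^2n\le d\le n$, $\sigma\ge2$ and $\sigma^{2Cc}\le\log d$, then a search tree with $n^\sigma$ nodes and $b\le\sqrt n$ has $T\ge n^{1/\sqrt{\log d}}$ (Theorem 3.8). For polynomial size, this covers factors $c$ up to a constant multiple of $\log\log d$.
3. For the same range of $d$, a cell-probe structure with $t$ probes and $Z\ge n$ cells of at most $n^{1/3}$ bits satisfies $t\log Z\ge\frac12(\log d)^{1/(2Cc)}\log n$ (Corollary 3.10).

All three statements are false for Hamming distance.

**Techniques.** We embed certain norms on finite abelian groups into binary edit distance. The string runs through nested loops, one for each generator. Shifting a loop applies any multiple of its generator, and a counter written into the string makes every such shift cost about the same. The length is exponential in the number of generators, so we look for hard instances with few of them.

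The instance behind the $\log\log d$ bound consists of functions on $\mathbb F_q^r\setminus\{0\}$, two of which are adjacent if they agree on a hyperplane. A random step retains only a $1/q$ fraction of the information about its starting point. Yet fewer than $r$ hyperplanes always share a nonzero vector, so typical functions are $r$ steps apart. Only $q^r$ generators are needed.

To handle data dependence, we consider the first node on a search path whose region is strongly correlated with the planted neighbor. We show that a node can create this correlation for only a few database points, whatever its label is.

### 1.2. A conditional lower bound

**Results.** Rubinstein [24] showed under the Strong Exponential Time Hypothesis (SETH) that for every $\delta>0$, some factor $1+\varepsilon(\delta)$ cannot be achieved with polynomial preprocessing time and query time $n^{1-\delta}$. We raise this factor to any constant below 3, also for the bichromatic closest pair problem (Theorem 4.1).

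**Techniques.** We use the communication protocol of [24]. Its acceptance predicate defines a bipartite graph of constant size, in which accepted pairs are at distance 1 and rejected pairs are at distance at least 3. Our embedding preserves this gap almost exactly.

### 1.3. Related work

The embedding of Ostrovsky and Rabani [22] gives polynomial space and fast queries with approximation $2^{O(\sqrt{\log d\log\log d})}$. A recent preprint [21] shows that this distortion is optimal up to the constant in the exponent. Indyk [14] obtains a constant factor with space $n^{d^\gamma}$, for any fixed $\gamma>0$. McCauley [20] obtains one with query time exponential in $k$. We know of no earlier lower bound that separates edit distance from Hamming distance for near neighbor search with large approximation factors.

Several ingredients come from earlier work.

- Cheap shifts underlie the lower bounds of [17, 18], and shifts at many scales appear in [5, 21].
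- Andoni, Croitoru and Pătraşcu [1] proved a decision tree lower bound for $\ell_\infty$, and Kapralov and Panigrahy [16] proved cell-probe bounds for it. The rapidly decaying distribution in Section 3.1 is adapted from [1].
- Expansion and hypercontractivity are used for near neighbor lower bounds in [6, 23]. Data dependence is limited through description length in [8].
- The gap of 1 versus 3 goes back to Indyk's reduction for $\ell_\infty$ [13].

### 1.4. Preliminaries

We write $\log$ for the binary logarithm and $\mathrm{HD}$ for Hamming distance. Entropy and the divergence $\mathrm{KL}$ use natural logarithms.

**Strings.** We use three standard facts. Edit distance is subadditive under concatenation. If $x$ is cut into pieces, then $y$ can be cut into equally many, possibly empty, pieces so that the distances between corresponding pieces sum to $\mathrm{ED}(x,y)$. Appending a common suffix does not change the distance, so hard instances can be padded to any greater length.

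**Word norms.** Let $G$ be a nontrivial finite abelian group generated by $g_1,\dots,g_m$. The *word norm* $\|z\|$ is the least number of nonzero coefficients in a representation $z=\sum_j a_jg_j$ with $a_j\in\mathbb Z$. The sizes of the coefficients play no role, and $\|z\|\le m$.

**Proposition 1.1.** *The shortest path metric of a finite connected graph with at least one edge embeds isometrically into a word norm.*

*Proof.* Let $G$ be the group of even-weight binary vectors indexed by the vertices, with a generator $e_u+e_v$ for each edge $uv$. Fix a vertex $o$ and map $v$ to $e_v+e_o$. The edges of a $u$–$v$ path sum to $e_u+e_v$, and every edge set with this sum contains such a path. □

**The search tree model.** The preprocessing and query algorithms share a random string and are computationally unbounded.

Preprocessing builds a rooted tree with at most $S$ nodes, where $S\ge n$. Each node has a label, and its children have distinct numbers in $[S]$. The *history* of a node lists the labels and child numbers on the path from the root to it, including its own label. Every history must be encodable in $b\ge1$ bits.

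A query starts at the root. At each visited node it chooses a set of *actions*, as a function of the query, the random string and that node's history. An action either requests a child number, in which case that child is visited if it exists, or reports a candidate index in $[n]$. The *cost* is one plus the total number of actions.

An *$(S,b,T)$ search tree* solves the $k$ vs. $ck$ problem if, for every database and query, the following hold.

- If some database string is within distance $k$, then with probability at least $2/3$ some reported candidate is within distance $ck$.
- If no database string is within distance $ck$, then the expected cost is at most $T$.

Only queries of the second kind are charged, so algorithms that stop at their first good candidate are covered. The substantive restriction is that one branch cannot use labels read in another.

## 2. Embedding word norms into edit distance

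**Overview.** We encode $z\in G$ by listing the elements $z+\sum_jt_jg_j$ for all $t$ in a large box, each together with its counters $t_j$. The lists of two elements are translates of each other, except near the boundary of the box. Two entries that show the same group element disagree in at least as many counters as the norm of the difference. A suitable translation attains this number for almost all entries at once.

For $u,v\in G^B$, let $\Delta(u,v)=\sum_{i=1}^B\|u_i-v_i\|$.

**Theorem 2.1.** *Let $G$ be generated by $g_1,\dots,g_m$, let $B\ge1$, and let $0<\varepsilon\le1$. There are a number $N>0$ and a map $\Phi:G^B\to\{0,1\}^{d_0}$, where*
$$d_0\le B\cdot\big(m|G|\log(2B)/\varepsilon\big)^{O(m)},$$
*such that for all $u,v\in G^B$,*
$$N\Delta(u,v)\le\mathrm{ED}(\Phi(u),\Phi(v))\le(1+\varepsilon)N\Delta(u,v).$$
*For fixed $G$ and $\varepsilon$, the map is computable in time $\mathrm{poly}(B)$.*

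*Proof.* Put $M=|G|$ and $\kappa=2m$. For $i\in[B]$, $t\in\mathbb Z^m$ and $z\in G$, the *record* $\mathrm{rec}(i,t,z)$ is the binary vector consisting of:

- $m$ *counters*, the $j$-th being the unit vector of length $M$ that indicates $t_j\bmod M$;
- $\kappa$ copies of a fixed-length binary encoding of the *content* $(i,\ z+\sum_jt_jg_j)$.

Its length is $w=mM+\kappa\lceil\log(BM)\rceil$.

As in the padded reduction of [9], we put separators between the bits of a record. Ours also identify their own positions. The $a$-th *token* is $01^{a+1}0$. For $0\le j\le w$, let $\pi_j$ be the concatenation of tokens $j\kappa+1,\dots,(j+1)\kappa$. The *codeword* of $p\in\{0,1\}^w$ is
$$E(p)=\pi_0\,p_1\,\pi_1\,p_2\cdots p_w\,\pi_w .$$
All codewords have the same length $L$, with $\kappa<L=O(w^2\kappa^2)$.

Let $R=\lceil LM/\varepsilon\rceil$ and $N=2R^m$. The string $\Phi(u)$ is the concatenation of $E(\mathrm{rec}(i,t,u_i))$ over all $(i,t)\in[B]\times\{0,\dots,R-1\}^m$, in lexicographic order. Its length $BR^mL$ satisfies the stated bound. Lemmas 2.2 and 2.4 below give the two inequalities. □

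**Lemma 2.2.** $\mathrm{ED}(\Phi(u),\Phi(v))\le(1+\varepsilon)N\Delta(u,v)$.

*Proof.* By subadditivity we may treat each $i$ separately. Write $u_i-v_i=\sum_ja_jg_j$ with $0\le a_j<M$ and exactly $\ell=\|u_i-v_i\|$ nonzero coefficients. Match codeword $(i,t)$ of $\Phi(u)$ with codeword $(i,t+a)$ of $\Phi(v)$ whenever both exist. Translation preserves lexicographic order, so this matching does not cross itself.

Matched records have equal contents and differ in $\ell$ counters. Each pair therefore costs $2\ell$ substitutions. At most $\ell MR^{m-1}$ codewords on each side are unmatched, and we delete or insert them. The total cost is at most
$$2\ell R^m+2L\ell MR^{m-1}\le(1+\varepsilon)N\ell.\qquad\square$$

**Lemma 2.3.** *If $Y$ is a substring of $E(p^1)E(p^2)\cdots E(p^J)$, then for every $p\in\{0,1\}^w$,*
$$\mathrm{ED}(E(p),Y)\ge\min\{\kappa,\ \min_h\mathrm{HD}(p,p^h)\}.$$

*Proof.* Consider an alignment with fewer than $\kappa$ operations. Call a token of $E(p)$ *intact* if none of its characters is deleted or substituted and nothing is inserted strictly inside it. An operation damages at most one token, so we can choose an intact token in each $\pi_j$.

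Every record bit is flanked by zeros, and distinct tokens have distinct runs of ones, each of length at least two. Hence a token occurs in the concatenation only at its designated offset within a codeword. So each chosen token is displaced by a multiple of $L$, when positions in $Y$ are measured from the start of the concatenation. The displacements of two matched characters differ by at most the number of operations, which is less than $L$. Thus all chosen tokens are matched into a single codeword $E(p^h)$.

The alignment transforms the stretch between the chosen tokens of $\pi_{j-1}$ and $\pi_j$ into the corresponding stretch of $E(p^h)$. If $p_j\ne p^h_j$, this takes at least one operation. These stretches are disjoint. □

**Lemma 2.4.** $\mathrm{ED}(\Phi(u),\Phi(v))\ge N\Delta(u,v)$.

*Proof.* Compare $\mathrm{rec}(i,t,u_i)$ with any record $\mathrm{rec}(i',t',v_{i'})$ of $\Phi(v)$. If their contents differ, their Hamming distance is at least $\kappa\ge2\|u_i-v_i\|$.

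Otherwise $i'=i$ and $u_i-v_i=\sum_j(t'_j-t_j)g_j$. Terms with $t'_j\equiv t_j\pmod M$ vanish, so at least $\|u_i-v_i\|$ counters differ. Again the Hamming distance is at least $2\|u_i-v_i\|$.

By Lemma 2.3, codeword $(i,t)$ of $\Phi(u)$ is at edit distance at least $2\|u_i-v_i\|$ from every substring of $\Phi(v)$. Now cut $\Phi(u)$ into its codewords and sum. □

## 3. Lower bounds for search trees

**Overview.** We draw the database strings independently and obtain the query by perturbing one of them. The perturbation must be short compared with typical distances, and it must destroy most of the information about its starting point. We first show that these two properties suffice, and then construct two such perturbations.

A *pair law* is a symmetric distribution $P$ of pairs $(x,y)$ from a finite set. Its marginal is denoted by $\mu$.

**Definition 3.1.** A pair law on a group with a word norm has *gap $D$* if $\|x-y\|\le1$ always holds under $P$, while two independent samples from $\mu$ are at distance at least $D$ with probability at least $3/4$.

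For $0<\eta\le1$ and $s>0$, put $\beta=s/(1+s)$. A pair law is *$(\eta,s)$-diffuse* if all nonnegative functions $f,g$ satisfy
$$\mathbb E_P\big[f(y)^{1-\eta\beta}g(x)^\beta\big]\le(\mathbb E_\mu f)^{1-\eta\beta}(\mathbb E_\mu g)^\beta.\tag{1}$$

Inequality (1) is a form of hypercontractivity. It passes to products of pair laws: apply it in the first coordinate with the others fixed, and continue with the averaged functions.

**Theorem 3.2.** *Suppose $G$ has an $(\eta,s)$-diffuse pair law with gap $D>4c$. Let $S\ge n\ge36$ and $B=\lceil32\ln S\rceil$, and let $d$ be at least the length $d_0$ of Theorem 2.1 for $\varepsilon=1$. Then there is a radius $k$ such that every $(S,b,T)$ search tree for the $k$ vs. $ck$ problem satisfies, for all $\Lambda\ge1$,*
$$(T+1)\left(2\Big(\frac{S^{3\eta}}{\Lambda}\Big)^s+\frac{\Lambda(b+\ln n+1)}{n}\right)\ge\frac12.\tag{2}$$

*Proof.* In this proof and its two lemmas, $P$ and $\mu$ denote the $B$-fold products. We identify elements of $G^B$ with their padded images under $\Phi$, and set $k=2NB$.

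A pair from $P$ is always within edit distance $k$. For an independent pair, Hoeffding's inequality shows that at least $B/2$ coordinates are at distance at least $D$, except with probability $e^{-B/8}\le S^{-4}$. The edit distance is then at least $NDB/2>ck$.

Draw $x_1,\dots,x_n$ independently from $\mu$. A *planted query* is obtained by choosing $I\in[n]$ uniformly and drawing $y$ from $P(\cdot\mid x_I)$. Except with probability $1/n$, the only acceptable answer is $I$. So the tree reports $I$ with probability at least $2/3-1/n$.

A *null query* is drawn from $\mu$ independently of the database. It has a database string within distance $ck$ with probability at most $S^{-3}$, and no query costs more than $3S^2$. Its expected cost is therefore at most $T+1$.

Apply Lemma 3.4 for each value of the shared random string, and average. The left side of (2) is then at least $2/3-6/n\ge1/2$. □

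Fix $\Lambda\ge1$ and put $\gamma=(S^{3\eta}/\Lambda)^s$. A set $A$ of queries *singles out* $x$ if $\Pr[y\in A\mid x]>\Lambda\mu(A)$.

**Lemma 3.3.** *For every set $A$,*
$$\Pr_P[y\in A\text{ and }A\text{ singles out }x]\le\gamma\mu(A)+S^{-3}.$$

*Proof.* We may assume $\mu(A)\ge S^{-3}$. Let $F$ be the set of points singled out by $A$, and write the probability in question as $\rho\mu(A)$. The definition of $F$ gives $\mu(F)\le\rho/\Lambda$. Applying (1) to the indicators of $A$ and $F$ gives $\rho\le\mu(A)^{-\eta\beta}(\rho/\Lambda)^\beta$. Since $\beta/(1-\beta)=s$, we obtain $\rho\le(\mu(A)^{-\eta}/\Lambda)^s\le\gamma$. □

**Lemma 3.4.** *Fix the random string, and let $T_0$ be the expected cost of a null query on the random database. A planted query reports $I$ with probability at most*
$$T_0\left(2\gamma+\frac{\Lambda(b+\ln n+1)}n\right)+\frac5n.$$

*Proof.* For each of the at most $2^b$ possible histories $\tau$, let $A_\tau$ be the set of queries that would follow the path described by $\tau$. For each of the at most $2S$ actions $a$, let $A_{\tau,a}\subseteq A_\tau$ be the set of queries that then take action $a$. These sets depend only on $\tau$ and $a$, and not on the database.

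Define $X_\tau(x)=0$ if $A_\tau$ singles out $x$. Otherwise, let $X_\tau(x)$ be the probability, given $x$, that $y$ lies in some set $A_{\tau,a}$ that singles out $x$. Then $0\le X_\tau\le\Lambda\mu(A_\tau)$, and by Lemma 3.3,
$$\mathbb E_\mu X_\tau\le\gamma\sum_a\mu(A_{\tau,a})+2S^{-2}.\tag{3}$$

A variable $X\in[0,H]$ satisfies $\mathbb Ee^{X/H}\le e^{2\mathbb EX/H}$. Hence a sum of independent such variables exceeds twice its mean by more than $zH$ with probability at most $e^{-z}$. Take $z=b+\ln n$. By a union bound, with probability at least $1-1/n$ the database satisfies
$$\frac1n\sum_{i=1}^nX_\tau(x_i)\le2\,\mathbb E_\mu X_\tau+\frac{z\Lambda\mu(A_\tau)}n\quad\text{for all }\tau.\tag{4}$$

Fix such a database, and let $\tau$ now range over the at most $S$ histories in its tree. The expected cost of a null query is $T'=1+\sum_{\tau,a}\mu(A_{\tau,a})$. Every visited node other than the root was requested, so $\sum_\tau\mu(A_\tau)\le T'$.

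Suppose the planted query reports $I$. The path to that report gives a decreasing chain of sets containing $y$, each of the form $A_{\tau,a}$ with predecessor $A_\tau$. The chain starts with the whole space, which singles out nothing. It ends with a set $A_{\tau,\,\mathrm{report}\ I}$. There are two cases.

*The last set does not single out $x_I$.* The probability of this is at most
$$\frac1n\sum_i\sum_\tau\Lambda\mu(A_{\tau,\,\mathrm{report}\ i})\le\frac{\Lambda T'}n.$$

*The last set singles out $x_I$.* Consider the first set of the chain that does. By the definition of $X_\tau$ and by (3) and (4), the probability of this case is at most
$$\sum_\tau\frac1n\sum_iX_\tau(x_i)\le2\gamma T'+\frac4S+\frac{z\Lambda T'}n.$$

Add the two bounds, average over the database, and add $1/n$ for the failure of (4). □

### 3.1. Constant approximation factors

**Theorem 3.5.** *Fix $c,\sigma\ge1$ and $0<\delta<1$. For all sufficiently large $n$ and all $d\ge\log^2n$, there is a radius $k$ such that every $(n^\sigma,b,T)$ search tree for the $k$ vs. $ck$ problem satisfies $Tb\ge n^{1-\delta}$.*

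*Proof.* Let $D=\lfloor4c\rfloor+1$ and $\eta=\delta/(6\sigma+2)$. Take the pair law on $\{0,\dots,D\}$ given by Lemma 3.7 below. Form its $\ell$-fold product, and give $\{0,\dots,D\}^\ell$ the $\ell_\infty$ distance, which is a graph metric. Two independent samples differ by $D$ in a given coordinate with positive probability. So for a large constant $\ell$, Proposition 1.1 yields an $(\eta,1/\eta)$-diffuse pair law with gap $D$ on a group of constant size.

Apply Theorem 3.2 with $\Lambda=n^{\delta/2}$. The required length is $\log n\cdot(\log\log n)^{O(1)}\le d$. Also $(S^{3\eta}/\Lambda)^{1/\eta}=1/n$. Thus (2) gives $Tb=\Omega(n^{1-\delta/2}/\log n)$. □

To construct the pair law, write $K(t,\alpha)=t\ln(t/\alpha)-t+\alpha\ge0$, so that $\mathrm{KL}(Q\|P)=\sum_zK(Q(z),P(z))$. For every $\theta>0$ and all sufficiently small $\alpha>0$,
$$(t-\alpha)^2\le\theta K(t,\alpha)\quad\text{for all }t\in[0,1].\tag{5}$$
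Indeed, for $t\le\theta/2$ this follows from $K(t,\alpha)\ge(t-\alpha)^2/(2\max\{t,\alpha\})$. For $t>\theta/2$, the value $K(t,\alpha)$ tends to infinity uniformly as $\alpha\to0$.

**Lemma 3.6.** *Fix $\alpha,\theta>0$. For all sufficiently small $\alpha'>0$ and all $t,t'\in[0,1]$,*
$$K(t+t',\alpha+\alpha')\le(1+\theta)K(t,\alpha)+\theta K(t',\alpha').$$

*Proof.* Suppose not, and take a sequence of counterexamples along which $\alpha'\to0$ and $t$ converges, say to $t^*$. Put $e_1=t-\alpha$ and $e_2=t'-\alpha'$. The left side is bounded, hence so is $K(t',\alpha')$. By (5), $e_2^2\le o(1)\,K(t',\alpha')$, and in particular $e_2\to0$.

In the limit we get $K(t^*,\alpha)\ge(1+\theta)K(t^*,\alpha)$. So $t^*=\alpha$, that is, $e_1\to0$. By Taylor's theorem, $K(t,\alpha)=(1+o(1))e_1^2/(2\alpha)$, and the left side equals
$$(1+o(1))\frac{(e_1+e_2)^2}{2\alpha}\le(1+o(1))\frac{(1+\theta/2)e_1^2+(1+2/\theta)e_2^2}{2\alpha}.$$
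This is eventually at most the right side, a contradiction. □

**Lemma 3.7.** *For every integer $D\ge1$ and every $0<\eta\le1$, there is an $(\eta,1/\eta)$-diffuse pair law on $\{0,\dots,D\}$ whose marginal has full support and under which $|x-y|\le1$ always.*

*Proof.* Put $\theta=\eta/4$. Let $P(j,j-1)=P(j-1,j)=\alpha_j$ for $1\le j\le D$, and put the remaining mass on $(0,0)$. Choose $\alpha_1\le1/6$ so small that (5) holds, with $\theta/2$ in place of $\theta$, for every $\alpha\le3\alpha_1$. Then choose each positive $\alpha_{j+1}\le\alpha_j/2$ so small that Lemma 3.6 applies to $(\alpha_j,\alpha_{j+1})$.

Let $Q$ be any distribution on the support of $P$. Write $K_{ij}=K(Q(i,j),P(i,j))$ and $J=\mathrm{KL}(Q\|P)$. We bound the divergence of the marginal $Q_x$ term by term.

For $j\ge1$, the event $x=j$ consists of the atom $(j,j-1)$ and, if $j<D$, the lighter atom $(j,j+1)$. By Lemma 3.6, these events together contribute at most
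$$(1+\theta)\sum_{j=1}^DK_{j,j-1}+\theta\sum_{j=1}^DK_{j-1,j}.$$

For the event $x=0$, let $\alpha=P(x\ge1)\le3\alpha_1$ and $t=Q(x\ge1)$. Its contribution is
$$K(1-t,1-\alpha)\le\frac{(t-\alpha)^2}{1-\alpha}\le\theta K(t,\alpha)\le\theta J,$$
where the last step is the log-sum inequality. Adding the symmetric bounds for $y$, we get
$$\mathrm{KL}(Q_x\|\mu)+\mathrm{KL}(Q_y\|\mu)\le(1+\eta)J.\tag{6}$$

A standard duality (see [10]) turns (6) into (1). Here $\beta=1-\eta\beta=1/(1+\eta)$, and by continuity we may assume $f,g>0$. Take $Q$ proportional to $f(y)^\beta g(x)^\beta P$. By (6) and Jensen's inequality,
$$\begin{aligned}\ln\mathbb E_P[f^\beta g^\beta]&=\beta\,\mathbb E_Q\ln f+\beta\,\mathbb E_Q\ln g-J\\&\le\beta\big(\mathbb E_Q\ln f-\mathrm{KL}(Q_y\|\mu)\big)+\beta\big(\mathbb E_Q\ln g-\mathrm{KL}(Q_x\|\mu)\big)\\&\le\beta\ln\mathbb E_\mu f+\beta\ln\mathbb E_\mu g.\qquad\square\end{aligned}$$

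### 3.2. Growing approximation factors

The group in Section 3.1 grows extremely fast with $c$. We now use a much smaller one, at the price of a smaller exponent in the query cost.

**Theorem 3.8.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $\log^2n\le d\le n$, $c\ge1$ and $\sigma\ge2$, with $\sigma^{2Cc}\le\log d$. Then there is a radius $k$ such that every $(n^\sigma,\sqrt n,T)$ search tree for the $k$ vs. $ck$ problem satisfies*
$$T\ge n^{\sigma^{-Cc}}\ge n^{1/\sqrt{\log d}}.$$

*Proof.* Choose a prime $q\in[144\sigma,288\sigma]$, and let $r=\lfloor4c\rfloor+1$. Then $m=q^r\le\sigma^{46c}$. For $C\ge69$ this is at most $(\log d)^{1/3}$. Use the group and pair law of Lemma 3.9 below.

In Theorem 3.2 we have $B=O(\sigma\log n)\le d^{1/2+o(1)}$. The required length is therefore at most
$$B\exp\big(O(m^2\log m+m\log\log d)\big)\le d^{1/2+o(1)}\le d.$$

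Take $\Lambda=n^{1/4}$. Since $\eta=6/q$, we have $S^{3\eta}\le n^{1/8}$. So (2) gives $T+1=\Omega(n^{s/8})$, where $s=\Omega(1/(m\log m))$. For a sufficiently large absolute $C$, we have $s/8\ge2\sigma^{-Cc}$. The remaining constant factor is absorbed because $n^{\sigma^{-Cc}}\ge2^{\sqrt{\log n}}$. □

When $d\le2^{\sqrt{\log n}}$, this lower bound is at least $2^{(\log d)^{3/2}}$, which exceeds every polynomial in $d$. Hence polynomial size together with $b,T\le\mathrm{poly}(d)$ forces $c=\Omega(\log\log d)$.

**Lemma 3.9.** *Let $q\ge7$ be prime, $r\ge1$ and $m=q^r$. There is a group $G$ with $m$ generators and $\ln|G|=O(m\log m)$ that has a $(6/q,\,1/\ln|G|)$-diffuse pair law with gap $r$.*

*Proof.* Let $U=\mathbb F_q^r\setminus\{0\}$. Assign distinct primes $p_u$ with $4m\le p_u\le O(m\log m)$ to the elements $u\in U$, and set $G=\prod_u\mathbb Z_{p_u}$.

For $h\in\mathbb F_q^r$, let $U_h=\{u\in U:\langle h,u\rangle=0\}$. Let the generator $g_h$ be $0$ on $U_h$ and $1$ elsewhere. By the Chinese remainder theorem, the multiples of $g_h$ are exactly the elements that vanish on $U_h$. In particular, the $g_h$ generate $G$.

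To sample a pair, choose $x\in G$ and $h\in\mathbb F_q^r$ uniformly. Obtain $y$ by keeping the coordinates of $x$ in $U_h$ and resampling the others uniformly. This law is symmetric, and $\|x-y\|\le1$.

*Gap.* Two independent uniform elements differ in every coordinate with probability at least $3/4$. Any fewer than $r$ of the sets $U_h$ have a common element, and every combination of the corresponding generators vanishes there. So the difference has norm at least $r$.

*Diffuseness.* Put $s=1/\ln|G|\le1$ and $\eta=6/q$. Let $f\ge0$ have mean one, so that $f\le|G|$. Let $f_h$ be its conditional expectation given the coordinates in $U_h$. Write $\mathrm{Ent}(f)=\mathbb E[f\ln f]=\mathbb E\,K(f,1)$.

Each $u$ lies in $U_h$ with probability exactly $1/q$. Shearer's inequality [11] therefore says that the restriction of any $G$-valued random variable to $U_h$ has, on average over $h$, at least a $1/q$ fraction of its entropy. Equivalently,
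$$\mathbb E_h\,\mathrm{Ent}(f_h)\le\mathrm{Ent}(f)/q.\tag{7}$$

For $0\le t\le|G|$,
$$t^{1+s}-1-(1+s)(t-1)\le e\,s(1+s)K(t,1).\tag{8}$$
To see this, note that both sides and their first derivatives vanish at $t=1$. Their second derivatives compare in the same direction because $t^s\le e$.

Let $\tilde f(x)=\mathbb E[f(y)\mid x]=\mathbb E_hf_h(x)$. Convexity, (8) and (7) give
$$\mathbb E\tilde f^{1+s}\le1+e\,s(1+s)\,\mathrm{Ent}(f)/q.$$
Since $\eta\beta\ge3s/q$, it follows that $\ln\|\tilde f\|_{1+s}\le\eta\beta\,\mathrm{Ent}(f)$.

Put $a=1/(1-\eta\beta)$. Jensen's inequality under the density $f$ gives $\ln\mathbb Ef^a\ge(a-1)\mathrm{Ent}(f)$, that is, $\ln\|f\|_a\ge\eta\beta\,\mathrm{Ent}(f)$.

Thus $\|\tilde f\|_{1+s}\le\|f\|_a$, and by homogeneity this holds for all $f\ge0$. Hölder's inequality now gives $\mathbb E[f(y)g(x)]\le\|f\|_a\|g\|_{1/\beta}$. Replacing $f$ by $f^{1/a}$ and $g$ by $g^\beta$ yields (1). □

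In the cell-probe model, memory consists of $Z$ cells of $w$ bits. The query algorithm has free access to the random string used in preprocessing. It reads at most $t\ge1$ cells adaptively and returns an index, which must be correct with probability at least $2/3$.

**Corollary 3.10.** *Let $n$ be sufficiently large, $\log^2n\le d\le n$ and $c\ge1$. There is a radius $k$ such that every cell-probe structure for the $k$ vs. $ck$ problem with $Z\ge n$ and $w\le n^{1/3}$ satisfies*
$$t\log Z\ge\tfrac12(\log d)^{1/(2Cc)}\log n.$$
*In particular, $Z=n^{O(1)}$ and $t=O(1)$ imply $c=\Omega(\log\log d)$.*

*Proof.* Put $\sigma=(\log d)^{1/(2Cc)}$. The claim is trivial if $\sigma<2$. Otherwise take $k$ from Theorem 3.8, and suppose the inequality fails.

Create a node for every sequence of at most $t$ addresses, labeled by the contents of its last cell. This tree has at most $Z^{2t}\le n^\sigma$ nodes. A history takes $O(t(w+\log Z))\le\sqrt n$ bits, and the query cost is at most $t+2=O(\log n)$. Theorem 3.8 requires cost at least $2^{\sqrt{\log n}}$, a contradiction. □

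## 4. Hardness of approximation factors below three

**Overview.** The next bound applies to arbitrary RAM algorithms. For randomized algorithms, SETH is understood in its randomized form. We use two published results.

- **Orthogonal Vectors** [12, 25]. Under SETH, for every $\delta'>0$ there is $C_0$ such that no $O(n^{2-\delta'})$-time algorithm decides whether two families of $n$ subsets of $[C_0\log n]$ contain a disjoint pair, one set from each family.
- **A protocol for disjointness** [24]. For $2\le\tau\le\ell$, disjointness of subsets of $[\ell]$ has a computationally efficient protocol of the following form. Merlin sends Alice $O(\ell\log\tau/\tau)$ bits. Then $O(\log\ell)$ shared coins are tossed, Bob sends Alice $O(\tau\log\tau)$ bits, and Alice accepts or rejects. If the sets are disjoint, some message from Merlin makes her always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.

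**Theorem 4.1.** *Assume SETH, and fix $0<\varepsilon,\delta<1$. No algorithm running in time $n^{2-\delta}\mathrm{poly}(d)$ approximates, within a factor $3-\varepsilon$, the least edit distance between two sets of $n$ binary strings of length $d$. This holds already for $d=\mathrm{polylog}(n)$. Moreover, no data structure with preprocessing time $\mathrm{poly}(n,d)$ and query time $n^{1-\delta}\mathrm{poly}(d)$ solves the $k$ vs. $(3-\varepsilon)k$ near neighbor problem for all $k$.*

*Proof.* Start from Orthogonal Vectors with $\delta'=\delta/3$. Choose a constant $\tau$ for which Merlin has at most $n^{\delta/3}$ possible messages. Put $\xi=\varepsilon/5$, and repeat the part of the protocol after Merlin's message until the soundness error is at most $\xi$. There are now $B=\mathrm{polylog}(n)$ outcomes of the coins, and Bob's message lies in a set $\mathcal M$ of constant size.

Form a bipartite graph with $\mathcal M\cup\{*\}$ on one side and all subsets of $\mathcal M$ on the other. Join each subset to its members and to $*$. The graph is connected. A subset is at distance $1$ from its members and at distance at least $3$ from the other messages. By Proposition 1.1, we may regard its vertices as elements of a fixed group $G$.

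Fix a message from Merlin. Map each of Bob's sets to the list of his $B$ messages. Map each of Alice's sets to the list, over the $B$ outcomes, of the sets of messages she would accept. Apply Theorem 2.1 to these lists, with accuracy $\xi$.

For some message from Merlin, a disjoint pair is at edit distance at most $k=(1+\xi)NB$. For every message, all intersecting pairs are at distance at least $(3-2\xi)NB>(3-\varepsilon)k$. Running the supposed algorithm once for each message would solve Orthogonal Vectors in time $O(n^{2-\delta/3})$, a contradiction.

Now suppose there is a data structure with preprocessing time $(nd)^a$, where $a\ge1$. Split one of the two sets into groups of size $n^{1/(2a)}$ and preprocess each group. Query every group with every string of the other set, and check the distance of each answer. This distinguishes the two cases above in time $(n^{3/2}+n^{2-\delta/(2a)})\,\mathrm{poly}(d)$, which the first part of the proof excludes. □

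## 5. Discussion

The super-constant bounds concern search trees and cell-probe structures with few probes. They do not exclude an algorithm that makes many probes and combines what it reads in different branches. For unrestricted algorithms we have only the factor $3-\varepsilon$ under SETH. It would be interesting to prove hardness for every constant factor under a standard assumption.

We also do not claim that $\log\log d$ is the correct order. Our bound stops there for two reasons. The hyperplane instance needs a number of generators exponential in its gap, and Theorem 2.1 spends one level of nesting on each generator. An embedding that lets many generators share a level would give a stronger bound.

## References

[1] A. Andoni, D. Croitoru, and M. Pătraşcu. Hardness of nearest neighbor under L-infinity. In *Proc. FOCS*, 2008.

[2] A. Andoni, P. Indyk, and R. Krauthgamer. Overcoming the $\ell_1$ non-embeddability barrier: Algorithms for product metrics. In *Proc. SODA*, 2009.

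[3] A. Andoni, T. S. Jayram, and M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In *Proc. SODA*, 2010.

[4] A. Andoni and R. Krauthgamer. The computational hardness of estimating edit distance. *SIAM Journal on Computing*, 39(6), 2010.

[5] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *Proc. FOCS*, 2010.

[6] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. SODA*, 2017.

[7] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. In *Proc. STOC*, 2018.

[8] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *Proc. SoCG*, 2016.

[9] Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. Approximating edit distance efficiently. In *Proc. FOCS*, 2004.

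[10] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

[11] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43, 1986.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 63(4), 2001.

[14] P. Indyk. Approximate nearest neighbor under edit distance via product metrics. In *Proc. SODA*, 2004.

[15] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proc. STOC*, 1998.

[16] M. Kapralov and R. Panigrahy. NNS lower bounds via metric expansion for $\ell_\infty$ and EMD. In *Proc. ICALP*, 2012.

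[17] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[18] R. Krauthgamer and Y. Rabani. Improved lower bounds for embeddings into $L_1$. *SIAM Journal on Computing*, 38(6), 2009.

[19] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2), 2000.

[20] S. McCauley. Approximate similarity search under edit distance using locality-sensitive hashing. arXiv:1907.01600.

[21] OpenAI. Edit distance in $\ell_1$: Matching bounds up to constants in the exponent, and the companion paper Finite-circle obstructions, binary codes, and histogram embeddings for edit distance. Preprints, github.com/openai/math, 2026.

[22] R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *Journal of the ACM*, 54(5), 2007.

[23] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *Proc. FOCS*, 2010.

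[24] A. Rubinstein. Hardness of approximate nearest neighbor search. In *Proc. STOC*, 2018.

[25] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
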